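# On the local equivalence between random zero-one equations and continuous concave programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A concave penalty formulation has the same global minimizers as the zero-one problem it replaces. We ask when it has no other local minimizers. We consider $m$ Gaussian equations in $n$ variables with a planted zero-one solution and arbitrary column scales, for which the linear relaxation needs $m\approx n/2$. Let $K$ be the largest number of scales within a factor five of each other. If $m\ge(1+\epsilon)K+O_\epsilon(\log n)$, or if $m\ge 0.499n$, then with high probability the quadratic penalty, weighted by the squared scales, has the solution as its only stationary point. Conversely, there is an absolute $c>0$ such that for $m\le cK$ any separable concave penalty fixed in advance has a fractional local minimizer, except with probability $4e^{-cK}$. All symmetric penalties with finite slope attain the same order, while those with infinite slope never improve on the linear relaxation. For suitable random zero-one matrices the optimal order $n/\log n$ is attained.

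## 1 Introduction

We consider the zero-one problem

$$
Ax=b,\qquad x\in\{0,1\}^n \tag{1}
$$

where:

(1) $A$ is an $m\times n$ matrix with columns $a_1,\dots,a_n$, with $m\ge1$ and $n\ge 2$;

(2) $b=Ax^\star$ for an unknown $x^\star\in\{0,1\}^n$.

By a *penalty function* we mean a continuous concave function $\varphi$ on $[0,1]$ with $\varphi(t)=\varphi(1-t)$ and $\varphi(0)=0<\varphi(1/2)$. Given $s_1,\dots,s_n>0$, it yields the continuous formulation

$$
\min\ \Psi(x)=\sum_{j=1}^n s_j^2\,\varphi(x_j),\qquad x\in\Omega=\{x\in[0,1]^n: Ax=b\}. \tag{2}
$$

The quadratic penalty $\varphi(t)=t(1-t)$ goes back to [10, 24]. Rinaldi [25] introduced logarithmic, inverse power, exponential and power penalties, and proved that they preserve the global minimizers; see also [18, 30]. His motivation was that a choice among formulations should make some boolean problems easier.

Equivalence of global minimizers cannot confirm this, since every penalty has that property. Moreover, problem (2) is usually attacked by local methods such as successive linear programming [5, 20, 21], which can stop at fractional points. Our aim is to determine when such points are absent, and how the answer depends on the penalty.

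We mainly use the *Gaussian model*. Here $x^\star$ is fixed and $A=GS$, where $S=\operatorname{diag}(s_1,\dots,s_n)$ and $G$ has independent standard normal entries. With equal scales $s_j$, (2) is the usual unweighted formulation. Almost surely $x^\star$ is the only solution of (1).

The behaviour of the linear relaxation is known exactly. By Wendel's theorem [29], any $k$ given columns lie in an open half-space bounded by a hyperplane through the origin with probability

$$
p(k,m)=2^{-(k-1)}\sum_{i<m}\binom{k-1}{i}. \tag{3}
$$

This is also the event that no nontrivial nonnegative combination of them vanishes. Hence $\Omega=\{x^\star\}$ with probability $p(n,m)$, and the threshold is $m=n/2$ whatever the scales [6, 22]. A fixed linear objective does not help for typical $x^\star$, with any matrix. Indeed, its reduced costs take at most $\sum_{i\le m}\binom ni$ strict sign patterns, so at most that many $x^\star$ can be unique optima.

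Two quantities govern the concave formulation. They are the *steepness* of the penalty and the largest number of columns of comparable scale:

$$
L=\frac{\varphi'(0)}{\varphi(1/2)}\in[2,\infty],\qquad K(\rho)=\max_{\tau>0}\#\{j:\tau\le s_j<\rho\tau\}.
$$

We prove the following statements, with the probabilities given in the theorems. All but the third concern the Gaussian model.

- If $L<\infty$ and $m\ge(1+\epsilon)K(4L+1)+C\log n$, with $C=C(\varphi,\epsilon)$, then $x^\star$ is the only stationary point of (2). Successive linear programming finds it from every feasible starting point. For the quadratic penalty, $K(5)$ can replace $K(4L+1)$ (Theorem 2).
- If $L<\infty$, the same holds for $m\ge(1/2-\delta)n$ and all scales, with $\delta=\delta(\varphi)>0$. For the quadratic penalty, $0.499n$ equations suffice (Theorem 3).
- If $L<\infty$, suitable random zero-one matrices with $O_\varphi(n/\log n)$ rows work for all $2^n$ vectors $x^\star$ at once. This order is optimal (Theorem 4).
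- If $m\le cK(2)$, with $c$ absolute, any separable concave penalty chosen independently of $G$ has a fractional local minimizer (Theorem 5).
- If $L=\infty$, the threshold is $n/2$ for all scales and all weights (Theorem 6).

Since $K(2)\le K(\rho)\le\lceil\log_2\rho\rceil K(2)$ for $\rho\ge2$, the number of equations needed by a fixed penalty of finite steepness is $\Theta(K(2))$ whenever $K(2)\ge\log n$. For $s_j=2^j$, the first three penalties of [25] need $O(\log n)$ equations, and the fourth needs about $n/2$.

Numerical gains from concave penalties have been reported in decoding [16] and in binary compressed sensing [8]. In sparse recovery, a two-step reweighted linear program is known to improve strictly on the $\ell_1$ threshold for certain signal distributions [13]. We know of no earlier proof that (2) is free of fractional stationary points below the threshold $n/2$, and of no matching lower bound.

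Our results describe the formulation; other algorithms also work below $n/2$. With equal scales, message passing recovers all but a vanishing fraction of $x^\star$ from about $0.48n$ equations [1, 12, 27]. Lattice reduction exploits high-precision data [14]. The benefit of unequal scales to iterative decoders is known in multiuser detection [3]. Explicit, efficiently decodable zero-one matrices with $O(n/\log n)$ rows are classical [15].

Section 2 gives a deterministic condition for local equivalence, and Section 3 verifies it for random equations. Section 4 proves the lower bound by means of a hitting lemma for Gaussian subset sums. Section 5 compares the penalties of [25].

## 2 Results on the local equivalence between problems

In this section $A$ is arbitrary and $L<\infty$. We write $\|\cdot\|$ for the Euclidean norm and put $R=\max_j s_j/\min_j s_j$.

A *slope* of $\varphi$ at $t$ is a supergradient if $0<t<1$, and the one-sided derivative if $t\in\{0,1\}$. A slope of $\Psi$ at $x$ is a vector $\xi$ whose $j$th entry is $s_j^2$ times a slope of $\varphi$ at $x_j$. It satisfies

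$$
\Psi(y)\le\Psi(x)+\langle\xi,y-x\rangle\qquad\text{for all } y\in[0,1]^n. \tag{4}
$$

A point $x\in\Omega$ is *stationary* if some slope $\xi$ at $x$ satisfies $\langle\xi,y-x\rangle\ge0$ for all $y\in\Omega$. By (4), every local minimizer is stationary. Successive linear programming [20] starts at any $x^0\in\Omega$ and takes

$$
x^{k+1}\in\arg\min_{x\in\Omega}\langle\xi^k,x\rangle,\qquad \xi^k\text{ a slope of }\Psi\text{ at }x^k. \tag{5}
$$

For $\ell\ge1$ define

$$
U_\ell=\Big\{u\in\mathbb R^n\setminus\{0\}:\ |u_j|\le s_j\text{ for all }j,\ \ \sum_j s_j|u_j|\le\ell\|u\|^2\Big\}.
$$

We need one assumption on the penalty and one on the equations.

**Assumption 1** *There are $c_0>0$ and $\ell_0\ge2$ such that, for every $t\in[0,1]$, every slope of $\varphi$ at $t$ is at least $c_0(1-\ell_0t)$.*

**Assumption 2** *There is $\ell>\ell_0$ such that $S(x-x^\star)\notin U_\ell$ for all $x\in\Omega$.*

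**Lemma 1** *Assumption 1 holds with $c_0=2\varphi(1/2)$ and $\ell_0=2L$. For the quadratic penalty it also holds with $c_0=1$ and $\ell_0=2$.*

*Proof* Normalize $\varphi(1/2)=1$, and let $\zeta$ be a slope at $t$. If $t<1/2$, then $\zeta\ge0$ and

$$
\zeta/2\ge\zeta(1/2-t)\ge1-\varphi(t)\ge1-Lt .
$$

If $t\ge1/2$, then $\zeta\ge-L\ge2(1-L)\ge2(1-2Lt)$, because $L\ge2$. The quadratic penalty has derivative $1-2t$. □

**Theorem 1** *Under Assumptions 1 and 2, $x^\star$ is the only stationary point of (2). Every run of (5) reaches $x^\star$ within $C\log(nR)$ steps, where $C$ depends only on $\varphi,c_0,\ell_0,\ell$.*

*Proof* (Part I). Let $x\in\Omega$ and let $\xi$ be a slope at $x$. Put

$$
t_j=|x_j-x_j^\star|,\qquad d(x)=\sum_j s_j^2t_j,\qquad u=S(x-x^\star).
$$

Assumption 2 gives $\ell\|u\|^2\le d(x)$. By the symmetry of $\varphi$, there are slopes $\zeta_j$ of $\varphi$ at $t_j$ such that

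$$
\langle\xi,y-x^\star\rangle=\sum_j s_j^2\zeta_j\,|y_j-x_j^\star|\qquad\text{for all }y\in[0,1]^n. \tag{6}
$$

Set $\omega=c_0(1-\ell_0/\ell)>0$. Taking $y=x$ and using Assumption 1, we obtain

$$
\langle\xi,x-x^\star\rangle\ge c_0\big(d(x)-\ell_0\|u\|^2\big)\ge\omega\, d(x). \tag{7}
$$

So no $x\ne x^\star$ is stationary. The point $x^\star$ is a global minimizer, hence stationary.

(Part II). By (4), (5) and (7),

$$
0\le\Psi(x^{k+1})\le\Psi(x^k)+\langle\xi^k,x^\star-x^k\rangle\le\Psi(x^k)-\omega\, d(x^k).
$$

Since $\Psi\le\varphi'(0)\,d$, it follows that

$$
\omega\,d(x^k)\le\Psi(x^k)\le\big(1-\omega/\varphi'(0)\big)^k\,n\,\varphi(1/2)\max_j s_j^2 .
$$

After $O(\log(nR))$ steps we have $d(x^k)<\min_j s_j^2/\ell_0$. At that point all $t_j<1/\ell_0$, so all $\zeta_j>0$. By (6), the next linear program has the unique solution $x^\star$. □

When the conclusions of Theorem 1 hold, we say that (2) is *locally equivalent* to (1).

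*Remark* A Lipschitz objective $f$ can be added, as in [25]. By (4) and (7), $x^\star$ is the only local minimizer of $f+M\Psi$ on $\Omega$ as soon as $M\omega$ exceeds the Lipschitz constant of $f$ in the norm $\sum_j s_j^2|x_j|$.

## 3 Penalty functions of finite steepness

In this section $c$ and $C$ denote positive constants that depend only on $\varphi$ and on the fixed parameters of the statement. They never depend on $n$, $m$, $x^\star$ or the scales. This also applies to the constant in the number of steps.

Let $V_\ell=\{u/\|u\|:u\in U_\ell\}$, and let $V_\ell^+$ be the set of its nonnegative vectors. Both sets are compact, since $\|u\|\ge\min_j s_j/\ell$ on $U_\ell$.

In the Gaussian model we may assume $x^\star=0$. Indeed, replacing $x_j$ by $1-x_j$ and $a_j$ by $-a_j$ preserves the distribution. Assumption 2 then follows from $\ker G\cap V_\ell^+=\emptyset$. If $\ker G\cap V_\ell=\emptyset$, it holds for every $x^\star$ at once.

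We recall Gordon's theorem ([11]; see also [4, Section 3]). For a set $V$ of unit vectors, let $w(V)=\mathbb E\sup_{v\in V}\langle z,v\rangle$, where $z$ is a standard normal vector.

**Proposition 1** *If $V$ is compact and $w(V)<\sqrt{m-1}$, then*

$$
\mathbb P(\ker G\cap V\ne\emptyset)\le\exp\big(-(\sqrt{m-1}-w(V))^2/2\big).
$$

We estimate these widths with a Lagrange multiplier, as is done for $\ell_1$ minimization in [26]. For $0<\alpha<\beta$ put

$$
\Delta_{\alpha,\beta}(z,t)=(z-\alpha t)_+^2-(z-\beta t)_+^2=\int_{\alpha t}^{\beta t}2(z-y)_+\,dy. \tag{8}
$$

**Lemma 2** *Let $0<\lambda<1/\ell$, $\kappa=1-\lambda\ell$, $\alpha=\lambda/2$ and $\beta=\alpha+\kappa$. For all $z\in\mathbb R^n$ and $v\in V_\ell^+$,*

$$
\langle z,v\rangle_+^2\le\frac1\kappa\,\sup_{\tau>0}\sum_j\Delta_{\alpha,\beta}(z_j,\tau s_j).
$$

*For $v\in V_\ell$ the same holds with $|z_j|$ in place of $z_j$ on the right.*

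*Proof* Let $v=u/\|u\|$ with $0\le u\in U_\ell$, and assume $\theta=\langle z,v\rangle>0$. Put $\tau=\theta/\|u\|$, $y=\tau u$ and $t_j=\tau s_j$. Then $0\le y_j\le t_j$ and $\sum_j t_jy_j\le\ell\|y\|^2$. Therefore

$$
\theta^2=2\langle z,y\rangle-\|y\|^2\le\sum_j\big[2(z_j-\alpha t_j)y_j-\kappa y_j^2\big].
$$

The maximum of the $j$th term over $y_j\in[0,t_j]$ is $\Delta_{\alpha,\beta}(z_j,t_j)/\kappa$. The second assertion follows from $\langle z,v\rangle\le\sum_j|z_j||v_j|$. □

**Lemma 3** *Let $0<\alpha<\beta<\beta'$, let $Z_1,\dots,Z_n$ be independent, and let $X=\sup_{\tau>0}\sum_j\Delta_{\alpha,\beta}(Z_j,\tau s_j)$.*

(i) *If $\mathbb EZ_j^4\le4$ for all $j$, then*
$$\mathbb EX\le\sup_{\tau>0}\sum_j\mathbb E\,\Delta_{\alpha,\beta'}(Z_j,\tau s_j)+C\sqrt n .$$

(ii) *Let all $Z_j$ be copies of $Z$, which is either a standard normal variable or its absolute value. Then for every fixed $\eta>0$,*
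$$\mathbb EX\le(1+\eta)\,\mathbb E[Z_+^2]\,K(\beta'/\alpha)+C\log n .$$

*Proof* Write $\Delta'=\Delta_{\alpha,\beta'}$ and $K=K(\beta'/\alpha)$. For $i\in\mathbb Z$ put

$$
\tau_i=(\beta'/\beta)^i,\qquad X_i=\sum_j\Delta'(Z_j,\tau_is_j).
$$

If $\tau_i\le\tau\le\tau_{i+1}$, then $[\alpha\tau,\beta\tau]\subseteq[\alpha\tau_i,\beta'\tau_i]$. Hence $X\le\sup_iX_i$ by (8).

A number $y$ lies in $(\alpha t,\beta't]$ exactly when $t\in[y/\beta',y/\alpha)$. Counting such $t$ under the integral in (8) gives

$$
\sum_j\Delta'(z,\tau_is_j)\le Kz_+^2,\qquad\sum_{i}\Delta'(z,\tau_is_j)\le C_1z_+^2, \tag{9}
$$

where $C_1=\lceil\log(\beta'/\alpha)/\log(\beta'/\beta)\rceil$.

(i) By independence, (9) and $\Delta'(z,t)\le z^2$, we have $\sum_i\operatorname{Var}X_i\le4C_1n$. Now use

$$
\mathbb E\sup_iX_i\le\sup_i\mathbb EX_i+\Big(\sum_i\operatorname{Var}X_i\Big)^{1/2}.
$$

(ii) Choose $\theta>0$ so small that $\mu=\mathbb E[Z_+^2e^{\theta Z^2}]\le(1+\eta)\mathbb E[Z_+^2]$. Put

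$$
y_i=\theta\sum_j\mathbb E\big[\Delta'(Z,\tau_is_j)\,e^{\theta Z^2}\big].
$$

By (9), $y_i\le\theta\mu K$ and $\sum_iy_i\le\theta\mu C_1n$. The inequality $e^y-1\le ye^y$ and independence give $\mathbb Ee^{\theta X_i}\le e^{y_i}$. Since every $X_i$ is nonnegative,

$$
\mathbb Ee^{\theta X}\le1+\sum_i(e^{y_i}-1)\le(1+\theta\mu C_1n)\,e^{\theta\mu K}.
$$

Jensen's inequality completes the proof. □

**Theorem 2** *Consider the Gaussian model with $L<\infty$, and let $\epsilon>0$. Put $\rho=4L+1$, or $\rho=5$ for the quadratic penalty.*

(i) *If $m\ge(1+\epsilon)K(\rho)+C\log n$, then (2) is locally equivalent to (1) with probability at least $1-e^{-cm}$.*

(ii) *If $m\ge(2+\epsilon)K(\rho)+C\log n$, then with the same probability this holds for all $x^\star\in\{0,1\}^n$ simultaneously.*

*Proof* Take $\ell_0$ from Lemma 1, so that $\rho=2\ell_0+1$. Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)\le1+\epsilon/4$, and set

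$$
\ell=(1+\eta)\ell_0,\qquad\lambda=\frac1{2\ell_0},\qquad\beta'=\frac1{4\ell_0}+\frac12 .
$$

In Lemma 2 we then have $\kappa=(1-\eta)/2$, $\beta<\beta'$ and $\beta'/\alpha=\rho$. Lemmas 2 and 3(ii) give

$$
w(V_\ell^+)^2\le(1+\epsilon/4)K(\rho)+C'\log n,\qquad w(V_\ell)^2\le(2+\epsilon/2)K(\rho)+C'\log n,
$$

with $C'=C'(\varphi,\epsilon)$. If $C$ is large enough, in each case the relevant squared width is at most $(1-c')(m-1)$ for a constant $c'>0$. Proposition 1 gives Assumption 2, and Theorem 1 applies. □

When the scales are all comparable, Theorem 2 does not improve on linear programming. A smaller multiplier $\lambda$ gives a strict improvement in all cases.

**Theorem 3** *Consider the Gaussian model with $L<\infty$. There are $\delta>0$ and $n_0$, depending only on $\varphi$, such that for $n\ge n_0$ and $m\ge(1/2-\delta)n$, problem (2) is locally equivalent to (1) with probability at least $1-e^{-cn}$. For the quadratic penalty one can take $\delta=0.001$.*

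*Proof* Let $Z$ be standard normal with distribution function $N$, and put

$$
Q(y)=\mathbb E(Z-y)_+^2=(1+y^2)N(-y)-yN'(y).
$$

The function $Q$ is positive, decreasing and convex, with $Q''(y)=2N(-y)$. Hence

$$
Q(y)\le\tfrac12-\sqrt{2/\pi}\,y+\tfrac12y^2\qquad(y\ge0). \tag{10}
$$

By Lemmas 2 and 3(i),

$$
w(V_\ell^+)^2\le n\sup_{t>0}F(t)+C\sqrt n,\qquad F(t)=\frac{Q(\alpha t)-Q(\beta't)}{\kappa}.
$$

By Proposition 1 and Theorem 1, it suffices to choose $\ell>\ell_0$, $\lambda$ and $\beta'>\beta$ so that $\sup F<1/2-\delta$.

For a general penalty take $\ell=2\ell_0$ and $\beta'=1$. Then

$$
F(t)\le\frac{1/2-Q(4\ell)}{1-\lambda\ell}\quad(t\le4\ell),\qquad F(t)\le\frac{Q(2\lambda\ell)}{1-\lambda\ell}\quad(t\ge4\ell).
$$

Both bounds are less than $1/2$ for small $\lambda>0$, the second by (10).

For the quadratic penalty take $\ell=2.01$, $\lambda=0.01$ and $\beta'=0.985$. Then $\kappa=0.9799$, $\alpha=0.005$ and $\beta=0.9849$. Since $N(-2.5)=0.00620966\ldots$ and $N'(2.5)=0.01752830\ldots$, the tangent to $Q$ at $2.5$ gives

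$$
Q(y)\ge0.01121-0.00401\,y\qquad(y\ge0).
$$

Together with (10), this yields for $0<t\le3$

$$
\kappa F(t)\le0.48879-0.000039\,t+0.0000125\,t^2\le0.48879 .
$$

For $t\ge3$ we have $\kappa F(t)\le Q(0.015)<0.4882$. Thus $\sup F\le0.48879/0.9799<0.4989$. □

Large coefficients are not essential: different column densities can play the role of different scales. To show this we use Mendelson's small-ball inequality [23], in the following special case of [28, Proposition 5.1].

**Proposition 2** *Let $G$ have independent identically distributed rows $g_1,\dots,g_k$, and let $V$ be a set of unit vectors. Put $z=k^{-1/2}\sum_i\varepsilon_ig_i$, with independent uniform signs $\varepsilon_i$, and*

$$
q=\inf_{v\in V}\mathbb P\big(|\langle g_1,v\rangle|\ge1/\sqrt2\big),\qquad W=\mathbb E\sup_{v\in V}\langle z,v\rangle .
$$

*If $q\sqrt k>12W$, then $\ker G\cap V=\emptyset$ with probability at least $1-e^{-kq^2/8}$.*

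**Theorem 4** *Let $L<\infty$ and $s_j=\frac12n^{-j/(16n)}$, and define $p_j\in(0,1/2)$ by $2p_j(1-p_j)=s_j^2$. Let $A$ have independent zero-one entries, equal to one with probability $p_j$ in column $j$. If $m\ge Cn/\log n$, then with probability tending to one as $n\to\infty$, problem (2) is locally equivalent to (1) for all $x^\star\in\{0,1\}^n$ simultaneously. No zero-one matrix with fewer than $n/\log_2(n+1)$ rows has this property.*

*Proof* Subtract the rows of $A$ in $k=\lfloor m/2\rfloor$ disjoint pairs, and write the resulting matrix as $GS$. The entries of $G$ are independent and symmetric, with variance one and, in column $j$, fourth moment $s_j^{-2}\le4n^{1/8}$. Take $\ell=2\ell_0$. It suffices to show that $\ker G\cap V_\ell=\emptyset$.

For large $n$, the vector $z$ of Proposition 2 has independent entries with $\mathbb Ez_j^2=1$ and $\mathbb Ez_j^4\le4$. For a unit vector $v$, the Paley–Zygmund inequality gives

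$$
\mathbb P\big(|\langle g_1,v\rangle|\ge1/\sqrt2\big)\ge\frac1{4\big(3+\sum_jv_j^4/s_j^2\big)}. \tag{11}
$$

We split the vectors $v=u/\|u\|$, $u\in U_\ell$, into two sets.

(1) $\|u\|\ge1$. Since $|u_j|\le s_j$, we have $\sum_jv_j^4/s_j^2\le\|u\|^{-2}\le1$. Thus $q\ge1/16$. Apply Lemmas 2 and 3(i) with $\lambda=1/(2\ell)$, $\beta'=1$ and $Z_j=|z_j|$. We have

$$
\mathbb E\,\Delta_{\alpha,1}(|z_j|,t)\le\min\{2t,\ 4/(\alpha t)^2\}.
$$

Summing over dyadic ranges of $t$ gives $W^2=O(K(2)+\sqrt n)$. This is $O(n/\log n)$, because $K(2)\le16n/\log_2n+1$. So $q\sqrt k>12W$ if $C$ is large.

(2) $\|u\|<1$. Here $\sum_j|v_j|\le\ell\|u\|/\min_js_j\le2\ell n^{1/16}$. Also $\mathbb E\max_j|z_j|\le(4n)^{1/4}$, so $W=O(n^{5/16})$. By (11), $q\ge n^{-1/8}/28$. Hence $q\sqrt k$ is at least of order $n^{3/8}/\sqrt{\log n}$, which exceeds $12W$ for large $n$.

In both cases $kq^2\to\infty$, and Proposition 2 gives the first assertion.

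The last assertion is the counting bound for coin weighing (cf. [7]). The map $x\mapsto Ax$ must be injective on $\{0,1\}^n$, which forces $(n+1)^m\ge2^n$. □

## 4 A lower bound for concave penalty functions

We now show that no choice of separable concave penalty, or of weights, made independently of $G$ can improve the order $K(2)$. Since the penalty is arbitrary, we need to know that Gaussian subset sums hit every set that is not too small, whatever its shape.

Let $\gamma_\sigma$ be the centered Gaussian measure on $\mathbb R^m$ with covariance $\sigma^2I$. As before, $N$ is the standard normal distribution function. We recall the Gaussian isoperimetric inequality [2].

**Proposition 3** *If a Borel set $E$ has $\gamma_\sigma(E)\ge N(h)$, then its open $r$-neighborhood has measure at least $N(h+r/\sigma)$.*

The proof of the next lemma enlarges the target one summand at a time, as Lueker [19] does for intervals on the line. The growth estimate adapts the conductance argument for random walks in [17].

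**Lemma 4** *Let $\sigma^2\ge80m$, $T\ge\sigma$ and $k\ge C_0T^2$, where $C_0=10^5$. Let $z,a_1,\dots,a_k$ be independent, where $z$ has law $\gamma_\sigma$ and $a_j$ has law $\gamma_{s_j}$ with $1\le s_j\le2$. If $D$ is a Borel set with $\gamma_\sigma(D)\ge N(-T)$, then*

$$
\mathbb P\Big(z+\sum_{j\in Y}a_j\in D\ \text{ for some }Y\subseteq\{1,\dots,k\}\Big)\ge1-2e^{-T^2/2}.
$$

*Proof* Write $\gamma=\gamma_\sigma$.

(Part I). Let $E$ be a Borel set with $\gamma(E)=N(h)$ and $|h|\le T$. Let $a$ have law $\gamma_s$ with $1\le s\le2$. We claim that

$$
\mathbb P\Big(\gamma\big(E\cup(E-a)\big)\ge N\big(h+\tfrac1{640T}\big)\Big)\ge0.05 . \tag{12}
$$

Put $\pi(y)=\mathbb P(y+a\in E)$. This function is $0.4$-Lipschitz, because the laws of $y+a$ and $y'+a$ have total variation distance at most $\|y-y'\|/\sqrt{2\pi}$. Define

$$
E_0=\{y\notin E:\pi(y)>0.1\},\qquad E_1=\{y\in E:\pi(y)<0.2\}.
$$

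The open $1/4$-neighborhood of $E\setminus E_1$ is contained in $E\cup E_0$. By Proposition 3 and $T\ge\sigma$, either

$$
\gamma(E\setminus E_1)<N\big(h-\tfrac1{8T}\big)\qquad\text{or}\qquad\gamma(E\cup E_0)\ge N\big(h+\tfrac1{8T}\big).
$$

Within distance $1/(8T)$ of $h$, the density $N'$ lies between $N'(h)/2$ and $2N'(h)$. Therefore

$$
\max\{\gamma(E_0),\gamma(E_1)\}\ge\frac{N'(h)}{16T}. \tag{13}
$$

Let $\chi(a)=\gamma\{y\notin E:y+a\in E\}$ be the measure gained by the union in (12). Let $H$ be any Borel set with $\mathbb P(a\in H)\ge0.95$. First,

$$
\mathbb E[\chi(a)1_H(a)]=\int_{E^c}\mathbb P(y+a\in E,\ a\in H)\,d\gamma(y)\ge0.05\,\gamma(E_0).
$$

Second, a change of variables gives

$$
\mathbb E[\chi(a)1_H(a)]=\int_E\mathbb E\Big[1_{\{y-a\notin E,\ a\in H\}}\exp\Big(\frac{\langle a,y\rangle}{\sigma^2}-\frac{\|a\|^2}{2\sigma^2}\Big)\Big]d\gamma(y).
$$

For $y\in E_1$ we have $\mathbb P(y-a\notin E)>0.8$, by the symmetry of $a$. The events $\langle a,y\rangle<0$, $\|a\|^2>\sigma^2$ and $a\notin H$ have probabilities at most $0.5$, $0.05$ and $0.05$; the second bound is Markov's inequality. So the last integral is at least $0.2e^{-1/2}\gamma(E_1)\ge0.05\,\gamma(E_1)$.

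By (13), we conclude that

$$
\mathbb E[\chi(a)1_H(a)]\ge\chi_0:=\frac{N'(h)}{320T}.
$$

This inequality is impossible for $H=\{\chi<\chi_0\}$, so that set has probability less than $0.95$. Since $N(h+\frac1{640T})-N(h)\le\chi_0$, claim (12) follows.

(Part II). Put $D_0=D$ and $D_j=D_{j-1}\cup(D_{j-1}-a_j)$, and write $\gamma(D_j)=N(h_j)$, allowing $h_j=\infty$. The sequence $h_j$ is nondecreasing, and $h_0\ge-T$.

Call step $j$ successful if $h_{j-1}\ge T$ or $h_j\ge h_{j-1}+1/(640T)$. By (12), each step is successful with conditional probability at least $0.05$, given the previous ones. The number of successes therefore dominates a binomial variable of mean at least $5000T^2$. By Chernoff's bound, there are at least $2500T^2$ successes, except with probability at most $e^{-T^2/2}$.

In that case $h_k\ge T$, so $z\in D_k$ with conditional probability at least $N(T)\ge1-e^{-T^2/2}$. The event $z\in D_k$ is the event in the statement. □

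**Theorem 5** *There is an absolute constant $c>0$ with the following property. Consider the Gaussian model with $m\le cK(2)$. Let $\Psi$ be any continuous concave function on $[0,1]^n$, chosen independently of $G$, whose value does not change when a coordinate equal to $0$ is replaced by $1$. Then, with probability at least $1-4e^{-cK(2)}$, $\Psi$ has a local minimizer on $\Omega$ that is not a zero-one point.*

The theorem covers every sum $\sum_j\varphi_j(x_j)$ of continuous concave functions with $\varphi_j(0)=\varphi_j(1)$, and also nonseparable penalties. The function $\Psi$ may even depend on $x^\star$. We prove it by exhibiting a barrier at an intermediate distance from $x^\star$, in the spirit of overlap gap arguments [9].

*Proof* After reflecting coordinates we may assume $x^\star=0$; the hypotheses on $\Psi$ are preserved. Write $K=K(2)$. After rescaling $A$, there is a set $B$ of $K$ indices with $1\le s_j<2$.

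Put $\eta=1/(8C_0)$, and fix an absolute $\delta\in(0,\eta/2]$ with $2\delta\log(e/\delta)\le\eta/2$. Take $c=\delta/400$ and $r=\lfloor\delta K\rfloor$. Then $r\ge200m$, and

$$
\Big(\sum_{i\le r}\binom Ki\Big)^2\le(e/\delta)^{2\delta K}\le e^{\eta K/2}. \tag{14}
$$

Define

$$
\Omega_=\;=\Big\{x\in\Omega:\sum_{j\in B}x_j=r\Big\},\qquad\Omega_\ge=\Big\{x\in\Omega:\sum_{j\in B}x_j\ge r\Big\}.
$$

(Part I). We show that $\Omega_=$ is nonempty with high probability. By linear programming duality,

$$
\max\Big\{\sum_{j\in B}x_j:\ x\in[0,1]^B,\ \sum_{j\in B}x_ja_j=0\Big\}=\min_{y\in\mathbb R^m}\sum_{j\in B}(1+\langle a_j,y\rangle)_+ .
$$

If this value is less than $r$, then for some $y$ at least $K-r$ of these columns satisfy $\langle a_j,y\rangle<0$. By (3) and (14), this has probability at most

$$
\binom Kr\,p(K-r,m)\le e^{\eta K/2}\,2^{-(K-r-1)}\le e^{-\eta K/2}.
$$

Otherwise $\Omega_=$ is nonempty, since $\Omega$ is convex and contains $0$.

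(Part II). Fix disjoint sets $F,J\subseteq B$ with $r-m-1\le|F|\le r$ and $|J|\le m+1$. For $Y\subseteq B$ write $a_Y=\sum_{j\in Y}a_j$. Define

$$
\Theta_J(z)=\min\{\Psi(x):\ x\in[0,1]^n,\ x_j=0\text{ for }j\in B\setminus J,\ Ax=-z\},
$$

with value $+\infty$ if the constraints are infeasible. This lower semicontinuous function does not depend on the columns in $B\setminus J$.

We claim that, except with probability at most $3e^{-\eta K}$,

$$
\Theta_J(a_Y)\le\Theta_J(a_F)\qquad\text{for some }Y\subseteq B\setminus J\text{ with }|Y|>r. \tag{15}
$$

Condition on all columns outside $B\setminus J$. Fix $F'$ with $F\subset F'\subseteq B\setminus J$ and $|F'|=r+1$. The sums $a_F$ and $a_{F'}$ have laws $\gamma_{\sigma_0}$ and $\gamma_\sigma$, where

$$
\sigma_0^2\ge198m,\qquad0\le\sigma^2-\sigma_0^2\le4(m+2),\qquad\sigma^2\le4(r+1)\le4\eta K .
$$

In particular $\sigma\le2\sigma_0$.

Let $t\in\mathbb R\cup\{+\infty\}$ be the least value for which $D=\{\Theta_J\le t\}$ satisfies $\gamma_{\sigma_0}(D)\ge e^{-\eta K}$. Then

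$$
\mathbb P(\Theta_J(a_F)<t)\le e^{-\eta K}. \tag{16}
$$

Put $T^2=4\eta K$. Comparing the two Gaussian densities gives

$$
\gamma_\sigma(D)\ge(\sigma_0/\sigma)^m\gamma_{\sigma_0}(D)\ge2^{-m}e^{-\eta K}\ge e^{-T^2/2}\ge N(-T).
$$

The set $B\setminus(F'\cup J)$ has at least $K/2=C_0T^2$ elements. Apply Lemma 4 to these columns, with $z=a_{F'}$. Except with probability at most $2e^{-2\eta K}$, there is $Y$ with $F'\subseteq Y\subseteq B\setminus J$ and $\Theta_J(a_Y)\le t$. Together with (16), this proves the claim.

By (14), statement (15) holds for all pairs $(F,J)$ simultaneously, except with probability at most $3e^{-\eta K/2}$.

(Part III). Suppose that the conclusions of Parts I and II hold. By concavity, $\Psi$ attains its minimum over $\Omega_=$ at a vertex $\bar x$. This polytope is defined in the cube by $m+1$ equations, so $\bar x$ has at most $m+1$ fractional coordinates. Let

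$$
F=\{j\in B:\bar x_j=1\},\qquad J=\{j\in B:0<\bar x_j<1\}.
$$

This pair is one of those considered in Part II. Setting the coordinates of $\bar x$ in $F$ to zero does not change $\Psi$. Hence $\Theta_J(a_F)\le\Psi(\bar x)$.

Take $Y$ from (15). Choose a point attaining $\Theta_J(a_Y)$, and set its coordinates in $Y$ to one. The result is a point $x'\in\Omega$ with

$$
\Psi(x')\le\Psi(\bar x),\qquad\sum_{j\in B}x'_j>r .
$$

Consequently the minimum of $\Psi$ over $\Omega_\ge$ is attained at some point outside $\Omega_=$. Such a point is a local minimizer on $\Omega$, because $\Omega_\ge\setminus\Omega_=$ is relatively open in $\Omega$. It differs from $x^\star$, which is almost surely the only zero-one point of $\Omega$. The total exceptional probability is at most $4e^{-\eta K/2}\le4e^{-cK}$. □

## 5 Comparison of the penalty functions

Finite steepness is necessary for any improvement on the linear relaxation.

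**Theorem 6** *Let $L=\infty$ and $\Psi(x)=\sum_jw_j\varphi(x_j)$, with arbitrary weights $w_j>0$.*

(i) *For every matrix $A$, every vertex of $\Omega$ is a strict local minimizer of $\Psi$. Hence $x^\star$ is the only local minimizer if and only if $\Omega=\{x^\star\}$.*

(ii) *In the Gaussian model, fix $\epsilon>0$ and let $m\le(1/2-\epsilon)n$. With probability tending to one as $n\to\infty$, there are at least $\frac12e^{\epsilon m}$ fractional local minimizers.*

*Proof* (i) We may assume that $\Omega$ is not a single point. Let $x$ be a vertex, and let $I$ be the set of its integral coordinates. The columns outside $I$ are linearly independent. So there is $M$ such that every $y\in\Omega$ satisfies $\|y-x\|\le Mt$, where $t=\max_{j\in I}|y_j-x_j|$.

The function $\varphi$ is nonnegative and is locally Lipschitz in $(0,1)$. For $y$ near $x$ we therefore have

$$
\Psi(y)-\Psi(x)\ge\big(\min_jw_j\big)\varphi(t)-M't
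$$

with a constant $M'$. This is positive for small $t>0$, because $\varphi(t)/t\to\infty$.

(ii) Assume $x^\star=0$ and put $k=\lfloor(1-\epsilon)n\rfloor$. Then $p(k,m)\to0$. By (3) and Markov's inequality, the following holds with probability at least $1-2p(k,m)$. At least half of the $k$-subsets of $\{1,\dots,n\}$ support a nonzero vector of the cone $\{u\ge0:Au=0\}$. Each such subset supports an extreme ray of the cone.

Almost surely every nonzero vector of $\ker A$ has at least $m+1$ nonzero entries. A given ray is therefore supported in at most a fraction $(k/n)^{m+1}\le e^{-\epsilon m}$ of the $k$-subsets. Hence there are at least $\frac12e^{\epsilon m}$ extreme rays. They define edges of $\Omega$ from $x^\star$ that end at distinct vertices, which are almost surely fractional. Now apply (i). □

We finally apply the results to the four penalties of [25]. Each has the form $\varphi(t)=\psi(t)+\psi(1-t)-\psi(0)-\psi(1)$, with $\psi$ as follows and $\nu>0$.

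**Formulation 1** $\ \psi(t)=\log(t+\nu)$.

**Formulation 2** $\ \psi(t)=-(t+\nu)^{-p}$, with $p\ge1$.

**Formulation 3** $\ \psi(t)=1-e^{-t/\nu}$.

**Formulation 4** $\ \psi(t)=t^p$, with $0<p<1$.

**Corollary 1** *Fix the parameters $\nu$ and $p$, and consider (2) in the Gaussian model.*

(i) *With equal scales, there is $\delta>0$ such that for $m=\lceil(1/2-\delta)n\rceil$ the following holds with probability tending to one. Formulations 1–3 each have exactly one stationary point, while Formulation 4 has exponentially many fractional local minimizers.*

(ii) *With $s_j=2^j$, Formulations 1–3 are locally equivalent to (1) with probability tending to one when $m\ge C\log n$, where $C=C(\nu,p)$. For each $\epsilon>0$, Formulation 4 has fractional local minimizers with probability tending to one when $m\le(1/2-\epsilon)n$.*

*Proof* The first three penalties have finite steepness, and the fourth has infinite steepness. For $s_j=2^j$ we have $K(\rho)\le\lceil\log_2\rho\rceil$. Apply Theorems 2, 3 and 6. □

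*Remark* In [25], exactness of Formulations 1 and 2 in the presence of an objective is obtained by letting $\nu\to0$. In this limit $\varphi'(0)\to\infty$, while $\varphi'$ stays bounded on compact subsets of $(0,1)$. The argument for Theorem 6(i) then shows that, for a fixed instance of (2), every vertex of $\Omega$ eventually becomes a strict local minimizer. In the setting of Theorems 2–4 it is therefore better to keep $\nu$ fixed and to increase the multiplier $M$ of Section 2.

*Remark* The constant in Theorem 5 is very small, and we have not determined the exact threshold for any penalty of finite steepness. We also do not know whether the dependence on $L$ in Theorem 2 is necessary. With unequal scales, our positive results use the weights $s_j^2$, and we make no claim for unweighted penalties.
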